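# A Short Proof of the Safe Encirclement Theorem of Franchi, Stegagno and Oriolo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franchi, Stegagno and Oriolo designed a control law that makes velocity-controlled robots of finite size encircle a moving target in 3D. It converges exponentially and avoids collisions, provided that the desired and initial radii exceed an explicit threshold and that the robots start at distinct phases, with radii at least one robot diameter apart. We give a short, self-contained proof of this result. One averaging inequality governs the phases, one barrier function excludes collisions, and an integrating factor settles the radii. The barrier also allows the separation of the initial radii to be replaced by a weaker condition, which is preserved along the motion.

## 1 Introduction

Making a group of robots circulate around a point with even spacing is a basic task in formation control. For vehicles in the plane, Marshall et al. (2004) obtain circular formations by cyclic pursuit, while Sepulchre et al. (2007) stabilize them by means of phase potentials.

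Several works address the transient by showing that no robot overtakes another. Wang et al. (2013) do so for agents confined to a circle. Fonseca et al. (2018) and Yao et al. (2018) prove order preservation in circumnavigation problems using positive linear systems. As the latter authors observe, this excludes collisions only between point robots. Singh et al. (2026) enforce a positive clearance by adding a safety filter based on control barrier functions.

Franchi, Stegagno and Oriolo (2016), henceforth FSO, obtain a positive clearance by suspending the radial motion of a robot until the phases are sufficiently spread. Their main result (Proposition 8 in the arXiv version, whose numbering we use) is that the resulting controller is collision-free and exponentially convergent. It requires distinct initial phases, sufficiently large desired and initial radii, and initial radii at least one robot diameter apart.

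The only earlier proof known to us is theirs. For the phases, it combines a spectral analysis, a theorem on positive systems and the differentiation of a minimum. For safety, it introduces two notions of separation, assigns a release time to each robot, and distinguishes cases according to which robots have been released. For the radii, it studies the equilibria and regions of attraction of a time-varying equation.

In this paper we prove the same result, for the same controller, without these steps. They are replaced by:

- a single inequality, which gives both the monotonicity of the smallest phase gap and the exponential convergence of the phases;
- a single function for each pair of robots, which bounds their squared distance from below and cannot decrease near the collision level;
- an integrating factor, which gives the exponential convergence of the radii.

The second item is the main new point. It makes the safety argument local in time and independent of convergence, and it needs a weaker initial condition.

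The control laws, the equation for the phase gaps and the idea of exploiting the monotonicity of the smallest gap are due to FSO, and our barrier merges their two distance bounds into one. The averaging inequality is the classical Markov–Doeblin argument for positive stochastic matrices; see Gaubert and Qu (2013) for its relation to consensus. Proving invariance by inspecting the boundary of a set goes back to Nagumo (1942). No result of these works is used as a black box.

Section 2 sets up the problem. Section 3 analyzes the phases, and Section 4 proves the main result, Proposition 3. Section 5 concludes.

## 2 Problem Formulation

Table 1 lists the symbols that recur below.

| Symbol | Meaning |
|---|---|
| $n\ge 2$, $\;r>0$ | number of robots, safety radius |
| $\rho_i,\ \phi_i,\ z_i$ | radius, phase and height of robot $i$ |
| $\rho^*,\ \omega^*$ | desired radius and angular speed |
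| $\delta_i,\ \delta_{\min}$ | phase gaps and their minimum |
| $D_{ij}$ | distance between robots $i$ and $j$ |
| $k_\rho,\ k_\phi,\ k_z,\ k_\omega$ | positive gains |

*Table 1: Notation.*

Robot $i$ has position $p_i\in\mathbb R^3$ and obeys $\dot p_i=u_i$. A frame attached to the target has origin $p_{\mathcal T}(t)$ and orientation $R_{\mathcal T}(t)\in SO(3)$. As in the result of FSO, these quantities and their derivatives are available to the controller.

Let $q_i=(\rho_i,\phi_i,z_i)^T$ be the cylindrical coordinates of $R_{\mathcal T}^T(p_i-p_{\mathcal T})$, and let $J_i$ be the Jacobian of the cylindrical coordinate map at that point. While $\rho_i>0$, the feedback

$$u_i=\dot p_{\mathcal T}+R_{\mathcal T}\big(J_i^{-1}v_i-\dot R_{\mathcal T}^T(p_i-p_{\mathcal T})\big)\tag{1}$$

gives $\dot q_i=v_i$ by the chain rule. A controller is therefore specified by assigning $\dot\rho_i$, $\dot\phi_i$ and $\dot z_i$. We take $\rho^*>0$ and $\rho_i(t_0)>0$. Under every law below, $\rho_i$ stays between these two values, so (1) remains defined.

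The phases are continuous real-valued functions of time. The robots are labeled once and for all so that

$$\phi_1(t_0)<\dots<\phi_n(t_0)<\phi_1(t_0)+2\pi.\tag{2}$$

Equal initial phases are discussed in Section 4.2. Extend the indices by $\phi_{i+n}=\phi_i+2\pi$, and set

$$\bar\phi_i=\frac{\phi_{i-1}+\phi_{i+1}}2,\qquad \delta_i=\phi_i-\phi_{i-1},\qquad \delta_{\min}=\min_i\delta_i .$$

The gaps are $n$-periodic in $i$ and satisfy

$$\delta_1+\dots+\delta_n=2\pi,\qquad \bar\phi_i-\phi_i=\frac{\delta_{i+1}-\delta_i}{2}.\tag{3}$$

**Problem 1 (Encirclement).** For every $i$, achieve

$$\rho_i\to\rho^*,\qquad \bar\phi_i-\phi_i\to0,\qquad \dot\phi_i\to\omega,\qquad z_i\to0 .$$

The speed $\omega$ may be a prescribed value $\omega^*$ (Version 1), equal $2\pi/(ns)$ for a prescribed escape window $s>0$ (Version 2), or be agreed upon by the robots (Version 3). The main result concerns Version 1, with the further requirement that no *collision* occurs. A collision is an instant at which $D_{ij}=\|p_i-p_j\|\le 2r$ for two different robots.

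## 3 Encirclement Control

When collisions are disregarded, the radius and the height are controlled by

$$\dot\rho_i=k_\rho(\rho^*-\rho_i),\qquad \dot z_i=-k_zz_i,\tag{4}$$

and converge exponentially to $\rho^*$ and $0$. The phase laws involve neither coordinate, so they can be studied separately.

### 3.1 Phase Control, Version 1

Controller 1 of FSO completes (4) with

$$\dot\phi_i=\omega^*+k_\phi(\bar\phi_i-\phi_i).\tag{5}$$

**Proposition 1 (Controller 1).** *Under (5), for any $\omega^*$ and any initial phases, $\delta_{\min}$ is non-decreasing and tends to $2\pi/n$. Moreover, $\bar\phi_i-\phi_i\to0$ and $\dot\phi_i\to\omega^*$ exponentially.*

*Proof.* By (3) and (5), $\dot\delta=k_\phi(C-I)\delta$, where $(C\delta)_i=(\delta_{i-1}+\delta_{i+1})/2$. Hence $\delta(t+h)=P(h)\delta(t)$ for $h>0$, with

$$P(h)=e^{-k_\phi h}\sum_{l\ge0}\frac{(k_\phi h)^l}{l!}\,C^l .$$

The rows of $P(h)$ sum to one, as do those of $C$. Its smallest entry $\beta(h)$ is positive, because every index can be reached from every other along the ring.

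Let $E=\sum_{j=1}^n(\delta_j-\delta_{\min})=2\pi-n\delta_{\min}$. For every $i$,

$$\delta_i(t+h)-\delta_{\min}(t)=\sum_{j=1}^n P_{ij}(h)\big(\delta_j(t)-\delta_{\min}(t)\big)\ge\beta(h)E(t).$$

Minimizing over $i$ gives

$$0\le E(t+h)\le\big(1-n\beta(h)\big)E(t).\tag{6}$$

Thus $E$ is non-increasing, and iterating (6) with $h=1$ shows that it decays exponentially. All the claims follow, since $\delta_{\min}=(2\pi-E)/n$ and, by (3), $|\bar\phi_i-\phi_i|\le E/2$. ∎

### 3.2 Phase Control, Versions 2 and 3

This subsection is not needed for the main result. It covers the other two controllers of FSO (their Propositions 2 and 3), which replace (5) respectively by

$$\dot\phi_i=\frac{\phi_{i+1}-\phi_{i-1}}{2s}+k_\phi(\bar\phi_i-\phi_i)\tag{7}$$

and by

$$\dot\phi_i=\omega_i+k_\phi(\bar\phi_i-\phi_i)+\xi_i,\qquad \dot\omega_i=k_\omega(\bar\phi_i-\phi_i),\qquad\omega_i(t_0)=0.\tag{8}$$

Here the $\xi_i$ are constants with mean $\bar\xi$. Both laws yield to the discrete Fourier expansion familiar from cyclic pursuit (Marshall et al., 2004).

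**Proposition 2 (Controllers 2 and 3).** *Under (7) or (8), for any initial phases, $\bar\phi_i-\phi_i\to0$ exponentially. Moreover, $\dot\phi_i$ converges exponentially, to $2\pi/(ns)$ under (7) and to $\bar\xi$ under (8).*

*Proof.* Expand the $n$-periodic sequence $\phi_j-2\pi j/n$ as $\sum_\theta a_\theta e^{\mathrm ij\theta}$, where $\theta$ runs over the multiples of $2\pi/n$ in $[0,2\pi)$. With $\mu_\theta=1-\cos\theta$, the coefficients of $\bar\phi_j-\phi_j$ are $-\mu_\theta a_\theta$. Those of $\dot\phi_j$ are $\dot a_\theta$.

Law (7) gives $\dot a_0=2\pi/(ns)$ and

$$\dot a_\theta=(-k_\phi\mu_\theta+\mathrm is^{-1}\sin\theta)\,a_\theta\qquad(\theta\neq0).$$

Law (8) gives $\dot a_0(t_0)=\bar\xi$ and, after one differentiation,

$$\ddot a_\theta+k_\phi\mu_\theta\dot a_\theta+k_\omega\mu_\theta a_\theta=0,$$

so that $\dot a_0\equiv\bar\xi$. For $\theta\ne0$ we have $\mu_\theta>0$, and in both cases $a_\theta$ and $\dot a_\theta$ decay exponentially. ∎

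## 4 Maintaining a Safe Distance

From now on the phases obey (5) and start as in (2). By Proposition 1,

$$0<\delta_{\min}(t_0)\le\delta_{\min}(t)\le2\pi/n\le\pi .$$

It follows that the function $\sigma=r/\sin(\delta_{\min}/2)$ is finite, continuous and non-increasing, with limit $\sigma_\infty=r/\sin(\pi/n)$.

### 4.1 A Sufficient Condition for Safety

The change of frame preserves distances, so the law of cosines gives

$$D_{ij}^2=(\rho_i-\rho_j)^2+4\rho_i\rho_j\sin^2\frac{\phi_j-\phi_i}{2}+(z_i-z_j)^2 .$$

For $1\le i<j\le n$, both $\phi_j-\phi_i$ and $2\pi-(\phi_j-\phi_i)$ are nonempty sums of gaps. The sine is therefore at least $\sin(\delta_{\min}/2)=r/\sigma$, and

$$D_{ij}^2\ \ge\ B_{ij}:=(\rho_i-\rho_j)^2+4r^2\,\frac{\rho_i\rho_j}{\sigma^2}.\tag{9}$$

It suffices to keep the *barrier* $B_{ij}$ above $4r^2$. Unlike the true distance, $B_{ij}$ can decrease only through radial motion, because $\sigma$ is non-increasing.

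### 4.2 Safe Encirclement Control

Controller 1\* of FSO is Controller 1 with the radial law changed to

$$\dot\rho_i=\lambda(\rho_i,\sigma)\,k_\rho(\rho^*-\rho_i),\qquad \lambda(\rho,\sigma)=g(\rho-\sigma-2r).\tag{10}$$

Their basic choice is $g(x)=\min\{1,\max\{0,x/\varepsilon_r\}\}$ with $\varepsilon_r>0$. To include smoother profiles, we allow any locally Lipschitz, non-decreasing $g:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,0]$.

**Proposition 3 (Controller 1\*, Collision Avoidance and Convergence).** *Let $\rho^*$ and the initial radii be positive, and let the initial phases satisfy (2). For any $\omega^*$ and any initial heights, Controller 1\* has the following properties.*

1. *The errors $\bar\phi_i-\phi_i$, $\dot\phi_i-\omega^*$ and $z_i$ tend to zero exponentially. So does $\rho_i-\rho^*$, provided that*

   a) $\rho^*>r/\sin(\pi/n)+2r$,

   b) $\rho_i(t_0)>r/\sin(\pi/n)+2r$.

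2. *No collision occurs at any $t\ge t_0$, provided that*

   c) $|\rho_i(t_0)-\rho_j(t_0)|\ge2r$ *for all $i\ne j$,*

   *or, more generally, that*

   c′) $B_{ij}(t_0)>4r^2$ *for all $i\ne j$.*

*Proof.* The right-hand side of (10) is continuous in $t$, and locally Lipschitz and of at most linear growth in $\rho_i$. Its solution is therefore unique and defined for all $t\ge t_0$. It satisfies

$$\rho_i(t)-\rho^*=\big(\rho_i(t_0)-\rho^*\big)\exp\Big(-k_\rho\int_{t_0}^t\lambda(\rho_i,\sigma)\,d\tau\Big).\tag{11}$$

In particular, $\rho_i(t)\ge m_i:=\min\{\rho_i(t_0),\rho^*\}>0$.

*Convergence:* The heights and phases are covered by (4) and Proposition 1. Conditions a) and b) say that $m_i>\sigma_\infty+2r$, whence

$$\lambda(\rho_i,\sigma)\ \ge\ \lambda(m_i,\sigma)\ \longrightarrow\ \lambda(m_i,\sigma_\infty)>0 .$$

The integrand in (11) is thus eventually bounded below by a positive constant, and $\rho_i\to\rho^*$ exponentially.

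*Collision avoidance:* The second term of $B_{ij}$ is positive, so c) implies c′). Assume c′), and suppose that some $B_{ij}$ reaches $4r^2$ for the first time at $t_1>t_0$. At that instant, the definition of $B_{ij}$ gives

$$|\rho_i-\rho_j|<2r\qquad\text{and}\qquad\rho_i\rho_j\le\sigma^2 .$$

The smaller radius is then at most $\sigma$, so both radii are strictly less than $\sigma+2r$. By continuity, the same is true on some interval $[t_1-h,t_1]$ with $0<h<t_1-t_0$. On this interval both gains $\lambda$ vanish, so both radii are constant and $B_{ij}$ is non-decreasing. Hence $B_{ij}(t_1-h)\le4r^2$, contradicting the choice of $t_1$. By (9), $D_{ij}^2\ge B_{ij}>4r^2$ at all times. ∎

Condition c′) is strictly weaker than c), and the proof shows that it persists along the motion. Condition c) forces the initial radii to spread over a width of at least $2r(n-1)$, so it fails at the desired formation itself. By contrast, c′) holds near that formation whenever $\rho^*>\sigma_\infty$.

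FSO print a)–c) together after their convergence claim, but their proof and discussion also use them for safety. Some initial condition is indeed needed for safety, even when the robots start apart. Take $n=2$ and $\rho_1(t_0)=\rho_2(t_0)=\rho^*=4r$, so that a) and b) hold and

$$D_{12}^2=64r^2\sin^2(\delta_2/2)+(z_1-z_2)^2 .$$

Let the heights initially differ by $3r$. If $\delta_2(t_0)$ is small, the first term stays below $r^2$ on a time interval that does not depend on $k_z$. For large $k_z$, the robots collide within that interval.

Finally, under c) one may allow equalities in (2), with the conventions $\sigma(t_0)=\infty$ and $\lambda(\rho,\infty)=0$. By (6), all gaps are positive for $t>t_0$. Since $\sigma(t)\to\infty$ as $t\downarrow t_0$, the radii are constant on an initial interval. Proposition 3 can be applied from any instant $t>t_0$ of that interval. It gives the same convergence statements and excludes collisions for all $t>t_0$.

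### 4.3 Decentralized Estimation of $\sigma$

In a decentralized implementation, robot $i$ knows only an estimate $\hat\sigma_i$ of $\sigma$. The two requirements that FSO place on such an estimate also suffice for our argument.

**Proposition 4.** *Let each $\hat\sigma_i$ be piecewise continuous, possibly equal to $\infty$ on an initial interval, with $\hat\sigma_i\ge\sigma$ and $\hat\sigma_i\to\sigma_\infty$. Then Proposition 3 holds with $\lambda(\rho_i,\hat\sigma_i)$ in place of $\lambda(\rho_i,\sigma)$ in (10).*

*Proof.* Identity (11) holds with the new gain. This gain is at least $\lambda(m_i,\hat\sigma_i)$, which tends to $\lambda(m_i,\sigma_\infty)$, and it vanishes whenever $\rho_i<\sigma+2r$. The two parts of the proof used nothing else about the gain. ∎

Since $\sigma$ is non-increasing, any delayed sample-and-hold copy of $\sigma$ qualifies, provided that it equals $\infty$ until the first sample arrives and that the sampling instants tend to infinity. Such samples can be computed by the periodically restarted maximum-consensus scheme of FSO, run on the local quantities $r/\sin(\delta_i/2)$, whose maximum is $\sigma$.

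## 5 Conclusions

The safe encirclement theorem of FSO follows from the averaging inequality (6), the barrier (9) and the identity (11). The proof also separates the roles of the hypotheses: a) and b) serve only for radial convergence, while c), or the weaker c′), serves only for safety.

The safety argument uses the phase law only through the positivity and monotonicity of $\delta_{\min}$. Phase laws without this monotonicity, and errors in the estimation of the target frame, are not covered by the safety analysis given here.

## References

A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath and P. Tabuada (2019). Control barrier functions: theory and applications. *18th European Control Conference*. (Background on barrier functions.)

J. Fonseca, J. Wei, K. H. Johansson and T. A. Johansen (2018). Multi-agent formation control for circumnavigation of dynamic shapes. arXiv:1805.02762.

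A. Franchi, P. Stegagno and G. Oriolo (2016). Decentralized multi-robot encirclement of a 3D target with guaranteed collision avoidance. *Autonomous Robots* 40(2):245–265. arXiv:1307.7170.

S. Gaubert and Z. Qu (2013). Dobrushin's ergodicity coefficient for Markov operators on cones. arXiv:1307.4649.

J. A. Marshall, M. E. Broucke and B. A. Francis (2004). Formations of vehicles in cyclic pursuit. *IEEE Transactions on Automatic Control* 49(11):1963–1974.

M. Nagumo (1942). Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen. *Proceedings of the Physico-Mathematical Society of Japan* 24:551–559.

R. Sepulchre, D. A. Paley and N. E. Leonard (2007). Stabilization of planar collective motion: all-to-all communication. *IEEE Transactions on Automatic Control* 52(5):811–824.

S. Singh, A. Singh, A. Tiwari, L. Briñón-Arranz and K. Fujisawa (2026). Safe circumnavigation on heterogeneous orbits: a range-only HOCBF-QP framework for nonholonomic multi-agent systems. arXiv:2611.09112.

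C. Wang, G. Xie and M. Cao (2013). Forming circle formations of anonymous mobile agents with order preservation. *IEEE Transactions on Automatic Control* 58(12):3248–3254.

W. Yao, S. Luo, H. Lu and J. Xiao (2018). Distributed circumnavigation control with dynamic spacing for a heterogeneous multi-robot system. arXiv:1805.05395.
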